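\documentclass[11pt]{article}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Nes}{\mathrm{Nes}}
\newcommand{\Sweep}{\mathrm{Sweep}}
\newcommand{\one}{\mathbf{1}}

\title{Accelerated Methods Are Free of the Condition Number\\ after $\log^*$ Looks, and No Sooner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With $N$ gradients, momentum methods reach the rate $\exp(-cN/\sqrt{\kappa})$ if they are told the condition number $\kappa$, or if they keep monitoring their own progress. We determine how much monitoring is needed. Consider a gradient method that may look at its run, and replan all of its coefficients, only $b$ times. On smooth strongly convex functions with unknown $\kappa\le K$, the best such method is slower than a tuned accelerated method by a factor $\Theta(\log^{(b+1)}\min\{K,N\})$. Here $\log^{(b+1)}$ is the iterated logarithm, the constants are absolute, and $K=\infty$ is allowed. Hence $\log^*\min\{K,N\}+O(1)$ looks are necessary and sufficient for the accelerated rate. Our algorithm reads two new function values per look. Our lower bound allows randomization and unlimited computation at each look. For quadratics and $b=0$ we also find the sharp leading constant.
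\end{abstract}

\section{Introduction}
Momentum is the standard way to speed up gradient descent. On a smooth strongly convex objective with condition number $\kappa$, it reduces the excess risk by a factor $\exp(-cN/\sqrt{\kappa})$ in $N$ steps, which is optimal up to the constant $c$~\cite{NY83,Nes04}. However, the coefficients that give this rate depend on $\kappa$, which is seldom known and is hard to estimate.

One response is to fix the coefficients in advance anyway. Liu and Belkin~\cite{LB18} replace $\kappa$ by a free parameter in the Chebyshev, heavy ball and Nesterov methods. On quadratics they prove that every eigencomponent still converges exponentially, and that changing the parameter helps one part of the spectrum while hurting another. Arjevani and Shamir~\cite{AS16} show that predetermined coefficients cannot beat the factor $(1-1/\kappa)^N$ of gradient descent for all $\kappa$ at once. The bad $\kappa$ in their argument depends on $N$, which leaves room for faster rates with a constant in front. Indeed, a predetermined mixture of restart periods, in the spirit of~\cite{LSZ93}, loses only a logarithmic factor against the accelerated rate~\cite{FQ20}. A grid search over restart schedules, with one comparison at the end, loses a polylogarithmic factor~\cite{RA20}.

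The other response is feedback. Adaptive methods~\cite{Nes13,ALK19,ACDLR24,LOZ26,KDG26} inspect function values, norms or inner products after every restart or every iteration, and the best of them lose only a constant factor. Feedback has a cost of its own. In a parallel computation each inspection is a global synchronization, which is the classical reason for using the Chebyshev method~\cite{GV61} or $s$-step methods~\cite{CG89}. In parameter tuning, each inspection starts a new round of experiments.

In this paper we ask how much feedback it takes to be free of the condition number. We count the moments at which a method \emph{looks} at its run, and we determine the best possible rate for every number of looks. To our knowledge, no lower bound beyond the classical one was known for methods that look even once. On quadratics there is no such bound, because one look is enough to reproduce conjugate gradients.

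Our measure of slowdown is in the spirit of the price of adaptivity of Carmon and Hinder~\cite{CH24}. Iterated logarithms are known to govern limited adaptivity in best-arm identification~\cite{AAAK17}, and our lower bound follows the round-elimination pattern used there.\\

\noindent{\bf Our Contribution.} Suppose that $\kappa\le K$ is unknown, and let $M=\min\{K,N\}$.
\begin{itemize}
\item We show that the optimal slowdown with $b$ looks is $\Theta(\log^{(b+1)}M)$. It is $\log M$ with no look, $\log\log M$ with one look, and so on. The method attaining it is a restarted Nesterov method that stores a constant number of vectors.
\item In particular, the accelerated rate can be reached by reading only $2\log^*M+1$ function values, and no bounded number of looks reaches it. The lower bound rests on a family of convex functions that conceal their condition number behind nested gates.
\item For quadratics and no looks, the setting of~\cite{LB18}, we identify the sharp constant. The best possible rate on the eigenvalue $\lambda$, simultaneously for all $\lambda\in[1/K,1]$, is $2\pi\sqrt{\lambda}/(\ln K+O(1))$ per iteration.
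\end{itemize}

\noindent{\bf Organization.} Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:model} defines methods with limited feedback and states the main theorem. Section~\ref{sec:spectral} treats predetermined methods at the spectral level. Section~\ref{sec:upper} gives the algorithm, and Section~\ref{sec:lower} gives the lower bound. All proofs are in the Appendix.

\section{Preliminaries and Notations}\label{sec:prelim}
We minimize $f:\R^d\to\R$ starting from $w_0=0$. As in~\cite{LB18}, the smoothness constant is known, and we normalize it to $1$.

\begin{defi}[Function class]
For $\kappa\ge1$, the class $\F_\kappa$ consists of the differentiable functions, in any dimension, such that for all $v,w$,
\begin{equation}
\frac{1}{2\kappa}\|w-v\|^2\le f(w)-f(v)-\langle\nabla f(v),w-v\rangle\le\frac12\|w-v\|^2 .
\end{equation}
The minimizer is denoted by $w^*$, and the excess risk by $\Delta(w)=f(w)-f(w^*)$.
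\end{defi}

\begin{defi}[Iterated logarithm]
We write $\log$ for $\log_2$. For $x\ge1$, let $\log^{(0)}x=x$ and $\log^{(i+1)}x=\max\{1,\log(\log^{(i)}x)\}$. The least $i$ with $\log^{(i)}x=1$ is denoted by $\log^*x$.
\end{defi}

For a polynomial $P$ and an interval $I$, let $\|P\|_I=\max_I|P|$. We use Markov's inequality: if $\deg P\le N$, then $\|P'\|_I\le2N^2\|P\|_I/|I|$. The Chebyshev polynomial of the first kind of degree $n$ is denoted by $C_n$.\\

\noindent{\bf Nesterov's method.} We use the version for convex functions~\cite{Nes83}, whose coefficients do not involve $\kappa$. Start from $x_0=z_0=x$ and $A_0=0$. Let $a_k>0$ solve $a_k^2=A_k+a_k=:A_{k+1}$, and set
\begin{equation}
u_k=\frac{A_kx_k+a_kz_k}{A_{k+1}},\qquad x_{k+1}=u_k-\nabla f(u_k),\qquad z_{k+1}=z_k-a_k\nabla f(u_k).
\end{equation}
We write $\Nes_n(x)=x_n$. The following form of its guarantee is standard.

\begin{prop}\label{prop:nes}
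For $f\in\F_\kappa$, $n\ge1$ and every $p\in[0,1]$,
\begin{equation}\label{eq:nes}
\Delta(\Nes_n(x))\le\Big(1-p+\frac{4\kappa p^2}{(n+1)^2}\Big)\Delta(x).
\end{equation}
In particular, $\Nes_n$ never increases $\Delta$, and it divides $\Delta$ by at least $4$ when $n\ge4\sqrt\kappa$.
\end{prop}

\section{Accelerated Methods with Limited Feedback}\label{sec:model}
A method with budget $N$ queries $f$ and $\nabla f$ at $w_0,\dots,w_{N-1}$ and outputs $w_N$, where
\begin{equation}\label{eq:method}
w_t=-\sum_{i<t}h_{ti}\nabla f(w_i),\qquad h_{ti}\in\R .
\end{equation}
This form covers arbitrary step sizes, momentum and restarts, as well as several runs carried out side by side. What we restrict is when the coefficients may be chosen.

\begin{defi}[Method with $b$ looks]
The indices $0,\dots,N$ are cut into consecutive, possibly empty, stages numbered $0,\dots,b$, with $N$ in stage $b$. At the start of a stage the method fixes its \emph{plan}: the length of the stage, and the coefficients $h_{ti}$ for all $t$ in the stage. The plan is an arbitrary measurable function of a random seed and of the triples $(w_i,f(w_i),\nabla f(w_i))$ from all earlier stages.
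\end{defi}

The methods of~\cite{LB18} have $b=0$. A grid search followed by selection of the best run has $b=1$. A method that reads $b$ scalars in total, such as function values or inner products, has at most $b$ looks.

\subsection{The Price of an Unknown Condition Number}

\begin{defi}[Price]
For $1\le K\le\infty$, the price $\Phi_b(N,K)$ is the infimum of all $\phi>0$ for which some method with budget $N$ and $b$ looks has the following guarantee. For every finite $\kappa\in[1,K]$ and every $f\in\F_\kappa$, with probability at least $1/2$,
\begin{equation}\label{eq:price}
\Delta(w_N)\le\exp\Big(1-\frac{N}{\phi\sqrt\kappa}\Big)\Delta(w_0).
\end{equation}
\end{defi}

The method knows $N$ and $K$, but not $\kappa$. A method tuned to $\kappa$ satisfies Eq.~(\ref{eq:price}) with a constant $\phi$, so the price measures the factor lost in the number of gradients. Throughout, $M=\min\{K,N\}$.

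\begin{thm}[Main theorem]\label{thm:main}
There are absolute constants $c,C>0$ such that for all $N\ge1$, $b\ge0$ and $20\le K\le\infty$,
\begin{equation}
c\,\log^{(b+1)}M\ \le\ \Phi_b(N,K)\ \le\ C\,\log^{(b+1)}M .
\end{equation}
\end{thm}

\begin{corollary}[Feedback needed for acceleration]\label{cor:logstar}
A deterministic method that reads at most $2\log^*M+1$ function values, in at most $\log^*M$ looks, satisfies Eq.~(\ref{eq:price}) with an absolute constant $\phi$. Conversely, for each fixed $\phi$, every method satisfying Eq.~(\ref{eq:price}) needs at least $\log^*M-O_\phi(1)$ looks.
\end{corollary}

\begin{remark}
For an unbounded condition number, take $K=\infty$. The price is then $\Theta(\log^{(b+1)}N)$. We have not tried to optimize $c$ and $C$.
\end{remark}

\section{Spectral-level Analysis without Feedback}\label{sec:spectral}
On a quadratic with Hessian $H$, a deterministic method with no looks gives $w_N-w^*=P(H)(w_0-w^*)$, where $\deg P\le N$ and $P(0)=1$. Every such real polynomial occurs. The progress on the eigenvalue $\lambda$ is $\ln(1/|P(\lambda)|)$. The next statement limits its weighted total. It is a form of the Poisson--Jensen formula of potential theory~\cite{Ran95}, and we include a short proof.

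\begin{prop}[Conservation law]\label{prop:law}
Let $1<K<\infty$ and $\lambda(\theta)=1/(1+(K-1)\sin^2\theta)$. If $\deg P\le N$ and $P(0)=1$, then
\begin{equation}\label{eq:law}
\frac2\pi\int_0^{\pi/2}\ln\frac1{|P(\lambda(\theta))|}\,d\theta\ \le\ N\ln\frac{\sqrt K+1}{\sqrt K-1}.
\end{equation}
Equality holds exactly when $P$ has $N$ zeros in $[1/K,1]$, counted with multiplicity.
\end{prop}

\begin{remark}
Equality holds for gradient descent, and for the Chebyshev method tuned to any subinterval of $[1/K,1]$. All these methods make the same total progress, and the parameter only decides where it goes. This accounts for trade-offs of the kind observed in~\cite{LB18}.
\end{remark}

Call $s\in\{1/2,1/4,1/8,\dots\}$ a \emph{scale}. On the interval $[s^2,1]$, the tuned Chebyshev method makes progress about $2Ns$. One polynomial can obtain a fixed share of this at only a bounded number of scales.

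\begin{corollary}[One polynomial serves few scales]\label{cor:few}
Let $\deg P\le N$, $P(0)=1$ and $\gamma>0$. At most $8/\gamma$ scales $s$ satisfy $\|P\|_{[s^2,1]}\le e^{-\gamma Ns}$.
\end{corollary}

For quadratics we can be more precise. Let $c^*(K)$ be the supremum of all $c$ for which there are a constant $C$ and polynomials $P_N$, with $\deg P_N\le N$ and $P_N(0)=1$, such that
\begin{equation}\label{eq:profile}
|P_N(\lambda)|\le Ce^{-cN\sqrt\lambda}\qquad\text{for all }N\text{ and all }\lambda\in[1/K,1].
\end{equation}

\begin{thm}[Sharp rate on quadratics]\label{thm:quad}
For $1<K<\infty$,
\begin{equation}
\frac{2\pi}{\ln K+4}\ \le\ c^*(K)\ \le\ \frac{2\pi}{\ln K}.
\end{equation}
\end{thm}

Thus the slowdown against the tuned Chebyshev rate $2\sqrt\lambda$ is $\frac1\pi\ln K+O(1)$. It is attained by running parametrized Chebyshev methods one after another, with the guessed condition number spread uniformly on a logarithmic scale.

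\begin{remark}[One look suffices on quadratics]\label{rem:cg}
Run gradient descent for $N$ queries and then look. The gradients $g_0,\dots,g_{N-1}$ determine the action of $H$ on the span of $g_0,\dots,g_{N-2}$. So the method can output the minimizer over this span, which is iterate $N-1$ of conjugate gradients. This is the principle of $s$-step methods~\cite{CG89}. For $b\ge1$, the lower bound in Theorem~\ref{thm:main} must therefore use non-quadratic functions.
\end{remark}

\section{An Accelerated Method with Few Looks}\label{sec:upper}
Put $\tau=N/\sqrt\kappa$, and let $R(x)=\ln(\Delta(w_0)/\Delta(x))$ be the progress at $x$. The goal is to make $R$ comparable to the unknown $\tau$.

A look cannot reveal $\kappa$, since the function may become harder closer to its minimizer. It can still shorten the list of values that matter. Suppose that a stage guarantees $1+R\ge\tau/W$. If $\tau\le1+R$, the goal has already been met. Otherwise $\tau$ lies between $1+R$ and $W(1+R)$, a range covered by about $\log W$ guesses. Sharing the next stage among these guesses replaces $W$ by about $\log W$.\\

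\noindent{\bf Sweep.} The procedure $\Sweep(x,\tau_0,m,B)$ shares a budget $B$ among the $m$ guesses $2^i\tau_0$. For $i=0,\dots,m-1$, it sets $n_i=\lceil4N/(2^i\tau_0)\rceil$ and repeats the update $x\leftarrow\Nes_{n_i}(x)$ exactly $\lfloor B/(mn_i)\rfloor$ times. It uses no feedback.\\

\noindent{\bf Algorithm.} Set $x=w_0$, $\tau_0=N/M$ and $m=\lfloor\log M\rfloor+1$. For $\ell=0,1,\dots$:
\begin{enumerate}
\item If $\ell=b$ or $m\le64$, output $\Sweep(x,\tau_0,m,N/2)$ and stop.
\item Set $x\leftarrow\Sweep(x,\tau_0,m,N/m)$, and compute the probe $x^+=\Nes_{\lfloor N/m\rfloor}(x)$.
\item Look at $f(w_0)$, $f(x)$ and $f(x^+)$. If $f(x)=f(x^+)$, output $x$ and stop. Otherwise set, in this order,
\begin{equation}
\widehat R=\ln\frac{f(w_0)-f(x^+)}{f(x)-f(x^+)},\qquad\tau_0\leftarrow\frac{1+\widehat R}{m},\qquad m\leftarrow\lfloor4\log m\rfloor+1 .
\end{equation}
\end{enumerate}
Using a later function value in place of the unknown $f(w^*)$ is a device from adaptive restart~\cite{ALK19,ACDLR24}.

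\begin{thm}[Upper bound]\label{thm:upper}
The algorithm uses at most $N$ queries and $b$ looks, and reads at most $2b+1$ function values. It satisfies Eq.~(\ref{eq:price}) with $\phi=1152\log^{(b+1)}M$.
\end{thm}

\section{Lower Bound beyond Quadratics}\label{sec:lower}

\begin{thm}[Lower bound]\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Suppose that $\Lambda:=\log^{(b+1)}M\ge C_0$. For every method with budget $N$ and $b$ looks, there are $\kappa\le M$ and a twice continuously differentiable $f\in\F_\kappa$, in dimension $(2b+1)(2N^2+1)$, such that with probability at least $0.7$,
\begin{equation}\label{eq:lower}
\Delta(w_N)\ \ge\ \exp\Big(-\frac{C_0N}{\Lambda\sqrt\kappa}\Big)\Delta(w_0)\ >\ 0 .
\end{equation}
\end{thm}

\subsection{Discussion of the Construction}
Suppose that $J$ consecutive scales are still possible at the start of a stage. We want a function, at one of these scales $s$, whose minimizer stays away from \emph{every} query of the stage. The function can then be changed near its minimizer without affecting what the next look sees. A quadratic does not suffice, because one Krylov basis can be reused to form a good query for each scale. We use two blocks of new variables.\\

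\noindent{\bf The spectral block.} This block behaves like a quadratic with eigenvalues spread over $[s^2,1]$. By Corollary~\ref{cor:few}, each query comes close to its minimizer for only a few scales. So for a random scale, only a small fraction of the queries come close.\\

\noindent{\bf The chain block.} This block is a truncated version of the classical tridiagonal hard function~\cite{Nes04}. It sits behind a gate that opens only near the minimizer of the earlier blocks. Only the close queries advance along the chain, and there are too few of them.\\

Together the two blocks hold the progress of the stage to $O(J^{-1/3}Ns)$. This amount is negligible even for the next $\Omega(\log J)$ scales below $s$, and the argument is repeated with those scales.

There is one further difficulty. A method could use the nonlinearity of a gate as a test, and so obtain feedback without a look. We prevent this by confining the nonlinearity of the new gates and of the new spectral block to thin random regions, which the current stage misses with high probability.

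\appendix
\section{Appendix: Proof of Theorems}

\subsection{Proof of Proposition~\ref{prop:nes}}
\begin{proof}
Fix any $v$, and let $g=\nabla f(u_k)$. By smoothness, and then by convexity at $u_k$,
\begin{align*}
A_{k+1}f(x_{k+1})&\le A_{k+1}f(u_k)-\tfrac12a_k^2\|g\|^2\\
&\le A_kf(x_k)+a_kf(v)+a_k\langle g,z_k-v\rangle-\tfrac12a_k^2\|g\|^2\\
&=A_kf(x_k)+a_kf(v)+\tfrac12\|z_k-v\|^2-\tfrac12\|z_{k+1}-v\|^2 .
\end{align*}
Since $a_0=1$ and $a_{k+1}\ge a_k+\frac12$, we have $A_n\ge(n+1)^2/4$. Summing over $k$ gives $f(x_n)\le f(v)+2\|x-v\|^2/(n+1)^2$. Now take $v=x+p(w^*-x)$, and use $\Delta(v)\le(1-p)\Delta(x)$ and $\|x-w^*\|^2\le2\kappa\Delta(x)$. The last two claims are the cases $p=0$ and $p=1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:law} and Corollary~\ref{cor:few}}
\begin{proof}[Proof of Proposition~\ref{prop:law}]
Put $y=1/\lambda(\theta)=\frac{K+1}2-\frac{K-1}2\cos2\theta$. Then $P(1/y)=y^{-N}\prod_{i=1}^N(y-\xi_i)$, where the $\xi_i$ are the reciprocals of the zeros of $P$, padded with zeros.

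Any $\xi\in\mathbb{C}$ can be written as $\xi=\frac{K+1}2-\frac{K-1}4(z+1/z)$ with $|z|\ge1$. Here $|z|=1$ exactly when $\xi\in[1,K]$. We have
\[
y-\xi=\frac{K-1}{4z}\,(z-e^{2\mathrm{i}\theta})(z-e^{-2\mathrm{i}\theta}).
\]
By Jensen's formula, the mean of $\ln|y-\xi|$ over $\theta\in[0,\pi/2]$ is $\ln\frac{K-1}4+\ln|z|$. The value $\xi=0$ corresponds to $z_*=\frac{\sqrt K+1}{\sqrt K-1}$. Hence the left side of Eq.~(\ref{eq:law}) equals $N\ln z_*-\sum_i\ln|z_i|$, which proves both claims.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:few}]
Let $U$ be a nonempty finite set of such scales. Put $\sigma=\min U$ and $K=\sigma^{-2}$. Since the scales are powers of two, every $\lambda\in[\sigma^2,1]$ satisfies
\[
\ln\frac1{|P(\lambda)|}\ \ge\ \gamma N\max\{s\in U:s^2\le\lambda\}\ \ge\ \frac{\gamma N}2\sum_{s\in U,\ s^2\le\lambda}s .
\]
The condition $\lambda(\theta)\ge s^2$ is equivalent to $\sin^2\theta\le\frac{\sigma^2(1-s^2)}{s^2(1-\sigma^2)}$. As $s\le1/2$, it holds for all $\theta\le\frac{\sqrt3\,\sigma}{2s}$. Therefore Eq.~(\ref{eq:law}) gives
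\[
\frac{\gamma N}2\cdot\frac{\sqrt3}\pi\,\sigma|U|\ \le\ N\ln\frac{1+\sigma}{1-\sigma}\ \le\ 2N\sigma\ln3,
\]
where the last step is convexity on $[0,1/2]$. Finally, $4\pi\ln3/\sqrt3<8$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:quad}}
\begin{proof}
{\it Part 1: the upper bound.} Insert Eq.~(\ref{eq:profile}) into Eq.~(\ref{eq:law}), divide by $N$, and let $N\to\infty$. This gives
\[
\frac{2c}\pi\int_0^{\pi/2}\frac{d\theta}{\sqrt{1+(K-1)\sin^2\theta}}\ \le\ 2\sinh^{-1}\frac1{\sqrt{K-1}}\ \le\ \frac2{\sqrt{K-1}}.
\]
Inserting a factor $\cos\theta$ shows that the integral is at least
\[
\frac{\sinh^{-1}\sqrt{K-1}}{\sqrt{K-1}}\ \ge\ \frac{\ln K}{2\sqrt{K-1}}.
\]
Hence $c\le2\pi/\ln K$.\\

{\it Part 2: the lower bound.} For $0<\sigma<1$, consider the tuned Chebyshev polynomial
\[
Q_{\sigma,n}(\lambda)=C_n\Big(\frac{1+\sigma^2-2\lambda}{1-\sigma^2}\Big)\Big/C_n\Big(\frac{1+\sigma^2}{1-\sigma^2}\Big).
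\]
Let $g(\lambda)=\cosh^{-1}\frac{1+\sigma^2-2\lambda}{1-\sigma^2}$ on $[0,\sigma^2]$, and $g=0$ on $[\sigma^2,1]$. Then $|Q_{\sigma,n}(\lambda)|\le2e^{-n(g(0)-g(\lambda))}$ on $[0,1]$. For $\lambda<\sigma^2$ we have $-g'(\lambda)=((\sigma^2-\lambda)(1-\lambda))^{-1/2}\ge(\sigma^2-\lambda)^{-1/2}$. Integrating,
\[
|Q_{\sigma,n}(u^2)|\le2e^{-n\,r(\sigma,u)}\quad(0\le u\le1),\qquad r(\sigma,u):=2\Big(\sigma-\sqrt{(\sigma^2-u^2)_+}\Big).
\]
We use the formula for $r$ for all $\sigma>0$. Direct integration gives
\[
\int_0^\infty r(\sigma,u)\frac{d\sigma}\sigma=2u+2u\int_1^\infty\big(1-\sqrt{1-x^{-2}}\big)\,dx=\pi u .
\]
Let $\sigma_0=K^{-1/2}$ and $u\in[\sigma_0,1]$. The part of this integral over $(0,\sigma_0)$ equals $2\sigma_0=r(\sigma_0,u)$. The part over $(1,\infty)$ is at most $r(1,u)$, because $\sigma\,r(\sigma,u)$ decreases for $\sigma\ge u$.

Let $\nu$ be the measure $d\sigma/\sigma$ on $[\sigma_0,1]$, plus unit masses at both endpoints, divided by its total mass $2+\frac12\ln K$. We have shown that $\int r(\sigma,u)\,d\nu(\sigma)\ge2\pi u/(\ln K+4)$.

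Fix $c<2\pi/(\ln K+4)$. By uniform continuity of $r$ on $[\sigma_0,1]^2$, there are finitely many $\sigma_i\in[\sigma_0,1)$ and probabilities $p_i$ with $\sum_ip_i\,r(\sigma_i,u)\ge cu$ for all $u\in[\sigma_0,1]$. Then $P_N=\prod_iQ_{\sigma_i,\lfloor p_iN\rfloor}$ satisfies Eq.~(\ref{eq:profile}), with $C$ independent of $N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
{\it Step 1: the budget.} Let $m_\ell$ be the value of $m$ in stage $\ell$. We have $m_0\le N$, and $m_{\ell+1}\le m_\ell/2$ whenever $m_\ell>64$. A stage that ends in a look uses at most $2N/m_\ell+1\le3N/m_\ell$ queries, including one at $x^+$. These stages together use at most $6N/64$ queries, and the last sweep uses at most $N/2$. Unused queries are spent on $w_0$. The counts of looks and function values are immediate.

By induction, $m_\ell\le32\log^{(\ell+1)}M$. Indeed, $m\le32y$ with $y\ge1$ implies $4\log m+1\le21+4\log y\le32\max\{1,\log y\}$. So the last sweep has $m\le64\log^{(b+1)}M$.\\

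{\it Step 2: one sweep.} By Proposition~\ref{prop:nes}, $R(x)$ never decreases, and in particular $R(x)\ge0$. If $\tau<1$, this already proves Eq.~(\ref{eq:price}). So assume $\tau\ge1$. Then $\kappa\le N^2$ and $N/M\le\tau\le N$.

Suppose that a sweep is called with $\tau_0\le\tau<2^m\tau_0$. Choose $i$ with $\tau/2<2^i\tau_0\le\tau$. Then $4\sqrt\kappa\le n_i\le9N/\tau$. Each call of $\Nes_{n_i}$ raises $R$ by at least $1$, so the output of the sweep satisfies
\begin{equation}\label{eq:sweep}
1+R\ \ge\ \frac{B\tau}{9mN}.
\end{equation}

{\it Step 3: induction over the stages.} We claim that Eq.~(\ref{eq:sweep}) holds after every sweep of the algorithm. For stage $0$ this is Step~2. Suppose that it holds at the point $x$ of a stage that ends in a look. Thus $m>64$ and $\tau\le9m^2(1+R(x))$.

Apply Eq.~(\ref{eq:nes}) to the probe with $p=1/(8m^2)$. Since $n+1\ge N/m$ and $\kappa\le N^2$,
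\[
\Delta(x)-\Delta(x^+)\ge\frac{\Delta(x)}{16m^2}.
\]
If $f(x)=f(x^+)$, then $x=w^*$ and we are done. Otherwise, since $\Delta(w_0)\ge\Delta(x)$,
\[
\frac{\Delta(w_0)}{\Delta(x)}\ \le\ \frac{\Delta(w_0)-\Delta(x^+)}{\Delta(x)-\Delta(x^+)}\ \le\ 16m^2\,\frac{\Delta(w_0)}{\Delta(x)}.
\]
As $1+\ln(16m^2)\le m$, it follows that $1+R(x)\le1+\widehat R\le m(1+R(x))$. The new parameters $\tau_0',m'$ therefore satisfy
\[
\tau_0'\le1+R(x),\qquad2^{m'}\tau_0'>m^3(1+R(x))\ge\tau .
\]
If $\tau\ge\tau_0'$, Step~2 applies to the next sweep. If $\tau<\tau_0'$, then $1+R>\tau$ already, and Eq.~(\ref{eq:sweep}) holds after the next sweep by monotonicity. This proves the claim.

For the last sweep $B=N/2$, so $1+R\ge\tau/(18m)\ge\tau/(1152\log^{(b+1)}M)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
We construct a random function whose law does not depend on the method. We show that Eq.~(\ref{eq:lower}) holds with probability at least $0.7$ for every deterministic method. The theorem then follows by fixing the seed and applying Fubini's theorem.

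The function will be $1000$-smooth, and is divided by $1000$ at the end. This only rescales the coefficients in Eq.~(\ref{eq:method}). Since $N\ge M\ge2^\Lambda$, a large $C_0$ makes $N$, $M$ and $\Lambda$ exceed any given absolute constant.\\

\noindent{\bf Step 1: the scales.} Define
\[
J_0=\lfloor\tfrac18\log M\rfloor,\qquad J_{\ell+1}=\lfloor\tfrac16\log J_\ell\rfloor,\qquad\gamma_\ell=J_\ell^{-1/3}\ \ (\ell<b),\qquad\gamma_b=80/J_b .
\]
By induction, $J_\ell\ge\frac1{12}\log^{(\ell+1)}M$ for $\ell\le b$, because $\frac16\log(y/12)-1\ge\frac1{12}\log y$ when $\log y\ge24$. In particular $J_b\ge\Lambda/12$. Also $J_{\ell+1}\le J_\ell/2$, so $\sum_\ell J_\ell\le2J_0$ and $b\le\log\log N$.

Put $s_{-1}=1$. For $\ell=0,\dots,b$, draw $s_\ell$ uniformly from the $J_\ell$ scales $2^{-i}s_{\ell-1}$, $1\le i\le J_\ell$. Then
\begin{equation}\label{eq:scales}
\tfrac12\ge s_0\ge\dots\ge s_b\ge M^{-1/4}\ge N^{-1/4}.
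\end{equation}
For $\ell<b$ we have $\gamma_\ell\le4^{-J_{\ell+1}}$ and $\gamma_{\ell+1}\ge1/J_{\ell+1}$. Hence $\gamma_\ell s_\ell\le2^{-J_{\ell+1}}s_{\ell+1}\le\frac12\gamma_{\ell+1}s_{\ell+1}$. It follows that
\begin{equation}\label{eq:geom}
\sum_{\ell<b}\gamma_\ell s_\ell\le\gamma_bs_b,\qquad\sum_{\ell<b}8\gamma_\ell\le11\cdot4^{-J_b}\le0.1 .
\end{equation}

\noindent{\bf Step 2: two kinds of blocks.} Let $\zeta(t)=6t^5-15t^4+10t^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. It is $C^2$, with $0\le\zeta'\le2$ and $|\zeta''|\le6$. Put $D=2N^2+1$, and let $N^{-1/4}\le s\le1/2$. A \emph{block} at scale $s$ consists of a $D\times D$ matrix $H$, a function $\psi$ on $\R^D$ and a vector $y^*\in\R^D$, of one of the following two kinds.

\emph{Spectral block.} The matrix $H$ is diagonal, and its entries are $D$ equally spaced points from $s^2$ to $1$. The vector $y^*=\one$ has all entries equal to $1$. Put $T=N^9$, and let $S$ be the $T$-periodic $C^2$ function with $S(t)=t-T\zeta(N^2t/T)$ on $[0,T]$. Draw a phase $\omega$ uniformly from $[0,T]$, and set
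\[
\psi(y)=-S(\langle H\one,y\rangle+\omega).
\]

\emph{Chain block.} Here $H=6I$ and $y_i^*=e^{-si}$ for $1\le i\le D$. Let $\Gamma$ be tridiagonal, with off-diagonal entries $-1$ and diagonal entries $2\cosh s$, except that the last diagonal entry is $e^s$. Then $\Gamma y^*=e_1$, and $s^2I\preceq\Gamma\preceq5I$ by Gershgorin's theorem. Set
\[
q(y)=\tfrac12\langle y,(\Gamma-6I)y\rangle-y_1,\qquad\rho(t)=\int_0^t\zeta(2+u/N^3)\,du,\qquad\psi(y)=\rho(q(y)).
\]

\begin{lemma}\label{lem:block}
Both kinds of blocks satisfy $|\psi|\le N^{10}$, $\|\nabla\psi\|\le N^{10}$, and
\begin{equation}\label{eq:block}
\tfrac34s^2I\preceq H+\chi\nabla^2\psi(y)\preceq728\,I\qquad\text{for all }y\text{ and all }\chi\in[0,1].
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] In a spectral block, each fixed $y$ satisfies $\nabla\psi(y)=-H\one$ with probability at least $1-N^{-2}$. If $\deg P\le N$, then $\|P(H)\one\|\ge\frac12\|P\|_{[s^2,1]}$.
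\item[(b)] In a chain block, $\nabla\psi(y^*)=-Hy^*$. If $y$ is supported on the first $k\ge0$ coordinates, then $\nabla\psi(y)$ is supported on the first $k+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the spectral block, $|S|\le N^9$, $|S'|\le2N^2$, $|S''|\le6N^{-5}$ and $\|H\one\|^2\le3N^2$. This bounds $\psi$ and $\nabla\psi$. It also gives $\|\nabla^2\psi\|\le18N^{-3}\le s^2/4$, hence Eq.~(\ref{eq:block}). We have $S'=1$ except on a fraction $N^{-2}$ of each period, which gives the first claim of (a). Every point of $[s^2,1]$ is within $(1-s^2)/(4N^2)$ of an eigenvalue of $H$, so the second claim follows from Markov's inequality.

For the chain block, $\rho'=1$ on $[-N^3,\infty)$ and $\rho'=0$ on $(-\infty,-2N^3]$, with $0\le\rho'\le1$ and $0\le\rho''\le2N^{-3}$ everywhere. Also
\[
q(y)\le-\tfrac12\|y\|^2+\|y\|\le1-\tfrac14\|y\|^2 .
\]
Hence $|\psi|\le2N^3$. Wherever $q(y)>-2N^3$, we have $\|y\|\le3N^{3/2}$ and $\|\nabla q(y)\|\le6\|y\|+1\le19N^{3/2}$. This bounds $\nabla\psi$. Next,
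\[
H+\chi\nabla^2\psi=(1-\chi\rho')\,6I+\chi\rho'\,\Gamma+\chi\rho''\,\nabla q\nabla q^\top ,
\]
which lies between $s^2I$ and $(6+2\cdot19^2)I=728I$. Claim (b) follows from $\nabla\psi(y)=\rho'(q(y))\,((\Gamma-6I)y-e_1)$ and $q(y^*)\ge-3D-1\ge-N^3$.
\end{proof}

\noindent{\bf Step 3: attaching a block behind a gate.} Let $F(x)$ be a $C^2$ function with a designated center $c$, and let $r>0$. Draw $j$ uniformly from $\{N^2,\dots,2N^2-1\}$, and define the \emph{gate}
\[
\chi(x)=1-\zeta\big(2N^2\|x-c\|/r-j\big).
\]
It equals $1$ for $\|x-c\|\le r/2$ and $0$ for $\|x-c\|\ge r$. It satisfies $\|\nabla\chi\|\le4N^2/r$ and $\|\nabla^2\chi\|\le24N^4/r^2$.

The \emph{shell} of the gate is the set $\{j<2N^2\|x-c\|/r<j+1\}$. A fixed point lies in the shell with probability at most $N^{-2}$. Off the shell, $\chi\in\{0,1\}$ and $\nabla\chi=0$.

To \emph{attach} a block $(H,\psi,y^*)$ to $F$ at radius $r$, put $\eta=rN^{-15}$ and define
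\begin{equation}
G(x,y)=F(x)+\tfrac12\langle y,Hy\rangle+\eta^2\chi(x)\,\psi(y/\eta),\qquad\text{with center }(c,\eta y^*).
\end{equation}

We will run the method on functions of the first few blocks only. To do so, we extend them to $\R^{(2b+1)D}$ by adding half the squared norm of the remaining coordinates. By Eq.~(\ref{eq:method}), those coordinates stay zero throughout the run.

\begin{lemma}\label{lem:gate}
\begin{enumerate}
\item[(a)] The Hessian $\nabla^2G(x,y)$ is within $N^{-2}$, in operator norm, of the block diagonal matrix with blocks $\nabla^2F(x)$ and $H+\chi(x)\nabla^2\psi(y/\eta)$.
\item[(b)] If $\nabla F(c)=0$ and $\nabla\psi(y^*)=-Hy^*$, then $\nabla G$ vanishes at the center of $G$.
\item[(c)] Let $(x_t)$ be the run of a deterministic method on $F$. Suppose that $\|x_t-c\|\ge r$ for all $t$ before stage $\ell$, and that no $x_t$ of stage $\ell$ lies in the shell. Then, up to the end of stage $\ell$, the run on $G$ uses the same plans and visits the points $(x_t,\eta y_t)$, where
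\begin{equation}\label{eq:rec}
y_t=-\sum_{i<t}h_{ti}\big(Hy_i+\chi(x_i)\nabla\psi(y_i)\big).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The difference has norm at most
\[
\eta^2|\psi|\,\|\nabla^2\chi\|+\eta\|\nabla\chi\|\,\|\nabla\psi\|\le24N^{-16}+4N^{-3}\le N^{-2}.
\]

(b) When $x$ is off the shell,
\begin{equation}\label{eq:grad}
\nabla G(x,\eta y)=\big(\nabla F(x),\ \eta(Hy+\chi(x)\nabla\psi(y))\big).
\end{equation}
Apply this at $x=c$ and $y=y^*$, where $\chi=1$.

(c) If $\|x-c\|\ge r$, then $G(x,0)=F(x)$ and $\nabla G(x,0)=(\nabla F(x),0)$. By induction on $t$, the two runs see the same values and gradients before stage $\ell$. Thus they choose the same plan for stage $\ell$. Within that stage the coefficients are fixed, and the claim follows from Eqs.~(\ref{eq:method}) and~(\ref{eq:grad}), again by induction on $t$.
\end{proof}

\noindent{\bf Step 4: the hard function.} Define
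\[
\epsilon_\ell=\tfrac12N^{-15}e^{-\gamma_\ell Ns_\ell},\qquad r_0=1,\qquad r_{\ell+1}=\epsilon_\ell^2\,r_\ell .
\]
Let $F_0$ be the zero function on the zero-dimensional space, so that the first gate is identically $1$. For $\ell=0,\dots,b$, with fresh randomness for each gate and each phase:
\begin{itemize}
\item Obtain $G_\ell$ by attaching a spectral block at scale $s_\ell$ to $F_\ell$, at radius $r_\ell$.
\item If $\ell<b$, obtain $F_{\ell+1}$ by attaching a chain block at scale $s_\ell$ to $G_\ell$, at radius $\epsilon_\ell r_\ell$.
\end{itemize}
There are $2b+1$ attachments, and $(2b+1)N^{-2}\le s_b^2/4$ by Eq.~(\ref{eq:scales}). So Lemmas~\ref{lem:block} and~\ref{lem:gate}(a) give $\frac12s_b^2I\preceq\nabla^2G_b\preceq1000I$. For every outcome, therefore,
\begin{equation}\label{eq:kappa}
f:=G_b/1000\in\F_\kappa,\qquad\kappa:=2000/s_b^2\le2000\sqrt M\le M .
\end{equation}

\noindent{\bf Step 5: eliminating one stage.} Fix a deterministic method. Let $E_\ell$ be the event that
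\begin{quote}
$\nabla F_\ell$ vanishes at the center of $F_\ell$, and in the run on $F_\ell$ every point before stage $\ell$ is at distance at least $r_\ell$ from that center.
\end{quote}
The event $E_0$ always holds. Condition on the randomness defining $F_\ell$, and suppose that $E_\ell$ holds. This fixes $r_\ell$ and the run $(x_t)$ on $F_\ell$. Put $\delta=(N+2)/N^2$.

\emph{The spectral block.} First draw its gate $\chi$. Except with probability $\delta$, no $x_t$ lies in the shell, and Lemma~\ref{lem:gate}(c) applies. For $t$ up to the end of stage $\ell$, define
\[
P_t(\lambda)=1+\lambda\sum_{i<t}h_{ti}\big(1-\chi(x_i)-P_i(\lambda)\big).
\]
Then $P_t(0)=1$ and $\deg P_t\le t\le N$. These polynomials do not depend on $s_\ell$ or on the phase.

Now draw $s_\ell$, and then the phase. By Lemma~\ref{lem:block}(a), except with probability $\delta$, we have $\nabla\psi=-H\one$ at $\one$ and at all the points $\one-P_t(H)\one$. In that case induction in Eq.~(\ref{eq:rec}) gives $y_t=\one-P_t(H)\one$. Also, by Lemma~\ref{lem:gate}(b), $\nabla G_\ell$ vanishes at the center of $G_\ell$.

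Call an index $t$ of stage $\ell$ \emph{close} if $\|P_t\|_{[s_\ell^2,1]}\le e^{-\gamma_\ell Ns_\ell}$. Suppose that $t$ is not close. By Lemma~\ref{lem:block}(a), the distance from point $t$ of the run on $G_\ell$ to the center of $G_\ell$ is at least
\begin{equation}\label{eq:far}
r_\ell N^{-15}\|P_t(H)\one\|\ \ge\ \epsilon_\ell r_\ell .
\end{equation}
Since $s_\ell$ is uniform on $J_\ell$ scales, Corollary~\ref{cor:few} gives, for each $t$,
\begin{equation}\label{eq:close}
\Pr(t\text{ is close})\le\frac8{\gamma_\ell J_\ell}.
\end{equation}

\emph{The chain block.} Let $\ell<b$. The stage has at most $N$ indices, so by Eq.~(\ref{eq:close}) the expected number of close ones is at most $8\gamma_\ell^2N$. Except with probability $8\gamma_\ell$, there are at most $n=\lfloor\gamma_\ell N\rfloor$ of them.

Draw the gate of the chain block. Except with probability $\delta$, the run on $G_\ell$ avoids its shell. The points before stage $\ell$ are at distance at least $r_\ell\ge\epsilon_\ell r_\ell$ from the center of $G_\ell$. So Lemma~\ref{lem:gate}(c) applies again, this time to the pair $G_\ell$, $F_{\ell+1}$.

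By Eq.~(\ref{eq:far}), up to the end of stage $\ell$ the new gate is nonzero only at close indices. In Eq.~(\ref{eq:rec}) the terms $Hy_i=6y_i$ introduce no new coordinate. By Lemma~\ref{lem:block}(b), each close index introduces at most the next coordinate. Thus coordinate $n+1\le D$ of the chain block is zero at all points up to the end of stage $\ell$. At the center of $F_{\ell+1}$, this coordinate equals
\[
\epsilon_\ell r_\ell N^{-15}e^{-s_\ell(n+1)}\ \ge\ \epsilon_\ell^2r_\ell=r_{\ell+1},
\]
where we used $e^{-s_\ell}\ge1/2$. By Lemmas~\ref{lem:block}(b) and~\ref{lem:gate}(b), $\nabla F_{\ell+1}$ vanishes at that center. We conclude that
\[
\Pr(E_{\ell+1}\mid E_\ell)\ge1-3\delta-8\gamma_\ell .
\]

\noindent{\bf Step 6: the last stage.} For $\ell=b$ we use only the spectral block, and only the output index $N$. By Eq.~(\ref{eq:close}), this index is close with probability at most $0.1$. By Eq.~(\ref{eq:geom}), all exceptional events together have probability at most $3(b+1)\delta+0.1+0.1\le0.3$.

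Outside these events, the center of $G_b$ is the minimizer $w^*$. It satisfies $0<\|w^*\|\le(2b+1)N^{-15}\sqrt D\le1$. By Eqs.~(\ref{eq:far}) and~(\ref{eq:geom}),
\[
\|w_N-w^*\|\ \ge\ \epsilon_b\prod_{\ell<b}\epsilon_\ell^2\ \ge\ (2N^{15})^{-(2b+1)}\,e^{-3\gamma_bNs_b}.
\]
We have $\gamma_bNs_b\ge N^{3/4}/\log N$, while $b\le\log\log N$ and $\kappa\le N$. Hence, for large $N$,
\[
\frac{\Delta(w_N)}{\Delta(w_0)}\ \ge\ \frac{\|w_N-w^*\|^2}{\kappa\|w^*\|^2}\ \ge\ e^{-7\gamma_bNs_b}.
\]
Finally, $\gamma_b\le960/\Lambda$ and, by Eq.~(\ref{eq:kappa}), $s_b\le45/\sqrt\kappa$. This proves Eq.~(\ref{eq:lower}) for a sufficiently large $C_0$.\qed

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:logstar}}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, consider a method that satisfies Eq.~(\ref{eq:price}) with probability at least $1/2$, and let $\Lambda=\log^{(b+1)}M$.

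Suppose that $\Lambda\ge C_0$. On the function of Theorem~\ref{thm:lower}, Eqs.~(\ref{eq:price}) and~(\ref{eq:lower}) hold together with positive probability. Since $N/\sqrt\kappa\ge\sqrt N\ge\Lambda$, this gives
\[
\frac1\phi\ \le\ \frac{\sqrt\kappa}N+\frac{C_0}\Lambda\ \le\ \frac{C_0+1}\Lambda .
\]

Suppose that $\Lambda<C_0$. Then it is enough to bound $\phi$ below by an absolute constant, which the classical argument does. Take $\Gamma$ with $s=1/2$, and let $f(w)=\frac15(\frac12\langle w,\Gamma w\rangle-\langle e_1,w\rangle)\in\F_{20}$. Coordinate $N+1$ of the output is zero, while $w_i^*=e^{-i/2}$ and $\|w^*\|\le1$. Hence $\Delta(w_N)/\Delta(w_0)\ge e^{-(N+1)}/20$. Eq.~(\ref{eq:price}) then gives $N/(\phi\sqrt{20})\le N+5\le6N$, so $\phi\ge1/27$.

For the corollary, apply Theorem~\ref{thm:upper} with $b=\log^*M$. For the converse we may assume $K\ge20$. Theorem~\ref{thm:main} gives $\log^{(b+1)}M\le\phi/c$, and therefore $\log^*M\le b+1+\log^*(\phi/c)$.
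\end{proof}

\end{document}
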